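# Sharp Deviation Bounds for Multi-Agent Trustworthy Consensus under Vanishing Attack Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consensus among a connected set of legitimate agents that receive trust observations in $[0,1]$ about their neighbors. Legitimate transmissions have a common unknown conditional mean, attacks may be adaptive, and different links may be dependent. Akgün, Aydın, Gil, and Nedić bounded the deviation from nominal consensus when cumulative attack probabilities grow like $\sqrt{t\ln t}$. Their bound is informative only for failure probabilities that decay at most polynomially in the observation window $T_0$.

We suppose that the expected trust lost by each attacker up to time $t$ is at least a known profile $a(t)$, and we derive from it an explicit quantity $J(t)$, assumed to diverge. With a new detector and the same consensus update, the deviation is zero except with probability $O(e^{-J(T_0)/2}/\sqrt{J(T_0)})$. In the setting of Akgün et al., this is $\exp(-\Theta(\ln^2T_0))$. For concave sublinear profiles of slope at most $1/4$, the exponent is minimax optimal among all protocols on every fixed connected graph with at least three agents. If also $a(t)=O(t^\gamma)$ with $\gamma<3/4$, the bound is optimal up to a constant factor. Finally, suppose that only a lower bound $\Lambda(t)$ on $J(t)$ is known, with $\Lambda(t)\to\infty$ and $\Lambda(t)=o(t)$. Then the exponent $\Lambda(t)/2$ is attainable if and only if $\Lambda(t)/\ln t\to\infty$.

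## I. Introduction

Consensus algorithms bring a network to a common value by repeated local averaging, and one malicious participant can control that value. In cyberphysical systems, the physical properties of a transmission give noisy evidence of its legitimacy [4]. Such *trust observations* let agents discard malicious neighbors even when these form a majority [3].

An attacker can weaken this evidence by attacking less and less often. Akgün, Aydın, Gil, and Nedić [1] showed that consensus survives if the cumulative attack probability exceeds a suitable multiple of $\sqrt{t\ln t}$. Their main theorem bounds the deviation from the nominal value, with probability $1-\delta$, by a quantity of order $T_0^{-\epsilon_1}/\delta$. Here $T_0$ is the waiting time before averaging starts, and $\epsilon_1$ is a parameter of the detector.

We determine how reliable consensus can be under a cumulative condition of this kind. When attacks thin out, unweighted sums of trust observations lose most of the evidence. Our test weights the *early* observations of a suspect and compares them with the *late* observations of the other neighbors, which calibrate the unknown legitimate mean.

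Throughout, the legitimate subgraph is connected, legitimate observations have a common conditional mean, and attacks cannot raise that mean. The contributions are as follows.

1) *Deviation from Nominal Consensus:* Given a known attack profile whose information $J(t)$, defined in (4), diverges, the agents reach consensus almost surely. The deviation is zero except with probability $O(e^{-J(T_0)/2}/\sqrt{J(T_0)})$ (Theorem 1).

2) *Convergence Rate:* If the profile is also concave and sublinear, a restarted protocol converges to the nominal value almost surely. Its expected error is at most $e^{-(1-o(1))J(t)/2}$. The error is $O(e^{-J(t)/2}/\sqrt{J(t)})$ if $a(t)=O(t^\gamma)$ with $\gamma<3/4$ (Theorem 2).

3) *Optimality:* If in addition the slope is at most $1/4$, both rates are minimax optimal on every fixed connected graph with at least three agents (Theorem 3 and Corollary 1). The worst case ranges over unknown legitimate means and dependent links, both of which [1] allows.

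4) *Unknown Profiles:* Suppose only an information level $\Lambda(t)$ is known, with $\Lambda(t)\to\infty$ and $\Lambda(t)=o(t)$. On the same graphs, the exponent $\Lambda(t)/2$ is attainable exactly when $\Lambda(t)/\ln t\to\infty$ (Theorems 4 and 5).

### A. Related Work

Yemini et al. [3] introduced trusted neighborhoods and the observation window for persistent attackers. Aydın et al. [2] treated attack probabilities bounded away from zero by comparing neighbors in pairs, and [1] extended this to vanishing probabilities. We keep their update rule and their idea of pairwise comparison. A later paper [5] obtains agreement in probability and in expectation when finite-time detection is not guaranteed. Ballotta and Yemini [6] replace the observation window by a confidence parameter.

Exact recovery is not new in itself. Hadjicostis and Domínguez-García [7] recover the legitimate average from any eventually correct classification, and Dayı et al. [8] do so from stochastic trust observations. Our subject is the optimal error probability at a finite time.

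Several of our tools come from statistics. Deriving a linear test from the closest pair of two convex hypotheses follows Goldenshluger, Juditsky, and Nemirovski [9]. Geometric blocks for monotone sequences are due to Birgé [10], and a logarithmic effective dimension is known from testing in the monotone cone [11]. The condition $J(t)\to\infty$ is of Kakutani type [12]. The lower bounds use the classical methods of exponential tilting and packing.

## II. Consensus Dynamics with Malicious Agents

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put
$$\psi(J)=\bar\Phi(\sqrt J).$$
The ratio $\varphi(y)/\bar\Phi(y)$ is increasing, and it lies in $[y,y+1]$ for $y\ge0$. Hence, for $J\ge1$ and $d\ge0$,
$$\psi(J)\asymp \frac{e^{-J/2}}{\sqrt J},\qquad e^{-d}\le\frac{\psi(J+d)}{\psi(J)}\le e^{-d/2},\qquad \bar\Phi\Big(\sqrt J-\frac d{\sqrt J}\Big)\le e^{2d}\psi(J).\tag{1}$$

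### B. Consensus in Presence of Untrustworthy Agents

The $N$ vertices of a fixed undirected graph $G$ are divided into legitimate agents $\mathcal L$ and malicious agents $\mathcal M$. The legitimate agents do not know this division. Agent $i$ has neighbors $\mathcal N_i=\mathcal N_i^{\mathcal L}\cup\mathcal N_i^{\mathcal M}$. Initial values and malicious transmissions are arbitrary in $[-\eta,\eta]$.

A legitimate agent holds its initial value until time $T_0$. For $t\ge T_0$, it forms a trusted set $\hat{\mathcal N}_i(t)\subseteq\mathcal N_i$ from observations made before $t$, and computes
$$x_i(t+1)=x_i(t)+\frac{1}{\max\{|\hat{\mathcal N}_i(t)|+1,\kappa\}}\sum_{j\in\hat{\mathcal N}_i(t)}\big(x_j(t)-x_i(t)\big),\tag{2}$$
where $\kappa>0$ is fixed. This is the update of [1], with time shifted by one step.

If $\hat{\mathcal N}_i=\mathcal N_i^{\mathcal L}$ for all $i\in\mathcal L$, then (2) is multiplication by the *nominal matrix* $\overline W$. When the legitimate subgraph is connected, $\overline W$ is primitive and has stationary distribution $\nu_i\propto\max\{|\mathcal N_i^{\mathcal L}|+1,\kappa\}$. The *nominal value* is $z^*=\nu^\top x_{\mathcal L}(0)$, and
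$$\|\overline W^{k}x_{\mathcal L}(0)-z^*\mathbf 1\|_\infty\le C_G\,\eta\,\rho^k.\tag{3}$$
There are finitely many choices of $\mathcal L$, so $C_G$ and $\rho<1$ can be taken to depend only on $G$ and $\kappa$.

### C. Attack and Trust Models

At each time $k\ge0$, agent $i\in\mathcal L$ observes $\alpha_{ij}(k)\in[0,1]$ for every neighbor $j$. The observations are adapted to a filtration $(\mathcal H_k)_{k\ge-1}$. For a constant $E_{\mathcal L}$ unknown to the agents, define the *trust deficits*
$$q_{ij}(k)=E_{\mathcal L}-\mathbb E[\alpha_{ij}(k)\mid\mathcal H_{k-1}],\qquad Q_{ij}(t)=\sum_{k<t}q_{ij}(k).$$

**Assumption 1 (Legitimate Agents).** The set $\mathcal L$ has at least two elements and induces a connected subgraph. Moreover, $q_{i\ell}(k)=0$ for all $i\in\mathcal L$, $\ell\in\mathcal N_i^{\mathcal L}$, and $k$.

**Assumption 2 (Malicious Agents).** We have $q_{im}(k)\ge0$ for all $i\in\mathcal L$, $m\in\mathcal N_i^{\mathcal M}$, and $k$.

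A *profile* is a sequence $a(0)=0,a(1),a(2),\dots$ with increments in $[0,1]$. Every realization of $Q_{im}$ is a profile.

Fix a profile $a$ and a horizon $T\ge1$. Let $v_0\ge\dots\ge v_{T-1}\ge0$ be the increments of the least concave majorant of $a$ on $\{0,\dots,T\}$. They sum to $a(T)$, and for concave $a$ they are simply $v_k=a(k+1)-a(k)$. The *information* of the profile is
$$J_a(T)=\min_{c\in\mathbb R}\ \sum_{k<T}\max\{c,\ v_k-c\}^2.\tag{4}$$
The variable $c$ represents a shift of the unknown mean $E_{\mathcal L}$. We drop the subscript $a$ when the profile is clear.

**Assumption 3 (Attack Profile).** The legitimate agents know a deterministic profile $a$ with $J_a(T)\to\infty$. For some constant $B\ge0$, which they need not know, almost surely
$$Q_{im}(t)\ge a(t)-B\qquad\text{for all }t,\ i\in\mathcal L,\ m\in\mathcal N_i^{\mathcal M}.$$

**Remark 1.** In [1], an attack lowers the mean by at least $\Delta=E_{\mathcal L}-E_{\mathcal M}>0$, and it occurs with conditional probability at least $p_m(k)$. Thus $q_{im}(k)\ge\Delta p_m(k)$. Each of our estimates involves only two links of one agent, at least one of them legitimate, so the filtration may be chosen separately for each such pair. This covers the temporal independence used in the proof of [1, Lemma 2]. The rate conditions of [1] then give Assumption 3 with $a(t)$ of order $\sqrt{t\ln t}$; see Section IV.

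### D. Trusted Neighborhood Learning

Let $c$ minimize (4). Then $c\ge0$, because a negative $c$ makes every term larger than it is at zero. Define
$$s_k=\max\{c,v_k-c\},\qquad h_k=\begin{cases}v_k-c,&v_k>2c,\\ \lambda c,&v_k=2c,\\ 0,&v_k<2c,\end{cases}\qquad u_k=s_k-h_k.\tag{5}$$
Here $\lambda\in[0,1]$ is chosen so that $\sum_kh_k=\sum_ku_k$, which is possible by Lemma 2. Both $h$ and $u$ are nonnegative, and $\|s\|^2=J(T)$.

Take $T_0$ with $J(T_0)\ge1$, and define the *checkpoints*
$$T_{r+1}=\min\{t>T_r:\ J(t)\ge J(T_r)+2\}.$$

**Algorithm 1** (for every $i\in\mathcal L$, at every checkpoint $T=T_r$).

1. Compute the weights (5) for horizon $T$.
2. For $j,n\in\mathcal N_i$, compute $D_{jn}=\sum_{k<T}\big(u_k\alpha_{in}(k)-h_k\alpha_{ij}(k)\big)$.
3. Use $\hat{\mathcal N}_i=\{j\in\mathcal N_i:\max_nD_{jn}\le J(T)/2\}$ until the next checkpoint.

The algorithm needs no extra messages and no knowledge of the network. Unlike the detector of [1], it stores past observations.

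## III. Analysis

We first analyze the weights and the detector. We then derive the deviation and rate bounds, prove the lower bounds, and treat unknown profiles.

### A. Preliminary Results

**Lemma 1 (Pinelis [13]).** Let $M$ be a finite sum of martingale differences. Suppose the $k$-th difference lies in an interval determined by the past, of length at most the constant $s_k$, where $s\neq0$. Then $\mathbb P(M\ge y)\le5.7\,\bar\Phi(2y/\|s\|)$ for every real $y$.

**Lemma 2.** Let $a$ be a profile and $T\ge1$.

(a) A suitable $\lambda$ in (5) exists. Moreover, $c\le a(T)/T$, the sequence $h$ is nonincreasing, and $h_0\le1$.

(b) If $B\ge0$ and the partial sums of $q\in\mathbb R^T$ satisfy $Q(t)\ge a(t)-B$ for $t\le T$, then $\langle h,q\rangle\ge J(T)-B$.

*Proof.* (a) In the three cases of (5), half the subdifferential of the $k$-th term of (4) is $\{c-v_k\}$, $[-c,c]$, and $\{c\}$, respectively. These are exactly the values of $u_k-h_k$ as $\lambda$ ranges over $[0,1]$. Zero belongs to the subdifferential of the sum, so some $\lambda$ gives $\sum_k(u_k-h_k)=0$.

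In all cases $u_k-h_k\ge c-v_k$, and summing gives $Tc\le a(T)$. Also, $h_k$ is a nondecreasing function of $v_k$, and $h_0\le v_0\le1$.

(b) Put $h_T=0$. Summation by parts gives
$$\langle h,q\rangle=\sum_{t=1}^T(h_{t-1}-h_t)\,Q(t).$$
The coefficients are nonnegative. A coefficient is nonzero only if $t=T$ or $v_{t-1}>v_t$, and at such times the majorant touches $a$. Therefore $\langle h,q\rangle\ge\langle h,v\rangle-h_0B$.

We have $v_k-c=s_k$ whenever $h_k>0$, and $c=s_k$ whenever $u_k>0$. Since $\sum h_k=\sum u_k$,
$$\langle h,v\rangle=\sum_kh_k(v_k-c)+c\sum_ku_k=\langle h+u,s\rangle=J(T).\qquad\blacksquare$$

**Lemma 3.** Let $a$ be a profile, and put $I(T)=\sum_{k<T}v_k^2$.

(a) $J(T)\le J(T+1)\le J(T)+1$.

(b) If $a$ is concave, then $J(T+L)\le J(T)+L\,(a(T)/T)^2$.

(c) $\max\{I(T)/4,\ I(T)-a(T)^2/T\}\le J(T)\le I(T)$.

*Proof.* Let $c'\in\mathbb R$, and let $q\ge0$ have partial sums at least $a(t)$ for $t\le T$. Put $s'_k=\max\{c',q_k-c'\}$. By Lemma 2,
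$$J(T)\le\sum_kh_k(q_k-c')+c'\sum_ku_k\le\langle s,s'\rangle\le\sqrt{J(T)}\,\|s'\|.$$
So $J(T)$ is the minimum of $\|s'\|^2$ over all such pairs $(c',q)$, attained at $(c,v)$.

Truncating a pair for horizon $T+1$ shows that $J(T)\le J(T+1)$. Conversely, extend $(c,v)$ by appending the later increments of $a$. Each new term is at most $1$. For concave $a$, it is at most $(a(T)/T)^2$, because $c$ and the new increments lie in $[0,a(T)/T]$. This proves (a) and (b).

For (c), the upper bound follows by taking $c=0$ in (4). The lower bounds follow from $s_k\ge v_k/2$ and $s_k\ge|v_k-c|$, since $\sum_k(v_k-c)^2\ge I(T)-a(T)^2/T$. $\blacksquare$

### B. Detection Analysis

**Lemma 4.** Let Assumptions 1–3 hold. Let $T$ be a checkpoint and $J=J(T)$. For $i\in\mathcal L$, $\ell\in\mathcal N_i^{\mathcal L}$, and $m\in\mathcal N_i^{\mathcal M}$,
$$\mathbb P\big(\ell\notin\hat{\mathcal N}_i(T)\big)\le5.7N\psi(J),\qquad\mathbb P\big(m\in\hat{\mathcal N}_i(T)\big)\le5.7e^{4B}\psi(J).$$

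*Proof.* Since $\sum h_k=\sum u_k$, the unknown mean cancels:
$$D_{jn}=M_{jn}+\langle h,q_{ij}\rangle-\langle u,q_{in}\rangle.$$
Here $M_{jn}$ is the sum of the conditionally centered terms of $D_{jn}$. Before centering, the $k$-th term lies in $[-h_k,u_k]$, an interval of length $s_k$. Thus Lemma 1 applies to $\pm M_{jn}$ with $\|s\|=\sqrt J$.

If $\ell$ is excluded, then $M_{\ell n}\ge D_{\ell n}>J/2$ for some $n$. A union bound gives the first inequality.

For the second, fix a legitimate neighbor $n$ of $i$, which exists by Assumption 1. Lemma 2(b), applied to each sample path, gives $D_{mn}\ge M_{mn}+J-B$. If $m$ is trusted, then $-M_{mn}\ge J/2-B$. This has probability at most $5.7\,\bar\Phi(\sqrt J-2B/\sqrt J)$, and (1) completes the proof. $\blacksquare$

### C. Characterizing $T_f$

Let $T_f\ge T_0$ be the first time from which all trusted sets remain correct, with $T_f=\infty$ if there is none.

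**Proposition 1.** Under Assumptions 1–3, Algorithm 1 satisfies
$$\mathbb P(T_f>T_r)\le10e^{4B}|\mathcal L|^2N\,\psi(J(T_r))\qquad(r\ge0),$$
$$\mathbb P(T_f>t)\le10e^{4B+2}|\mathcal L|^2N\,\psi(J(t))\qquad(t\ge T_0).$$
In particular, $T_f<\infty$ almost surely.

*Proof.* An agent has at most $|\mathcal L|-1$ legitimate neighbors and at most $N$ malicious ones. By Lemma 4, an error occurs at checkpoint $T_{r'}$ with probability at most $5.7e^{4B}|\mathcal L|^2N\psi(J(T_{r'}))$. By (1), these bounds decrease by a factor of at least $e$ from one checkpoint to the next. Summing over $r'\ge r$ and using $5.7/(1-e^{-1})<10$ gives the first inequality.

If $T_r\le t<T_{r+1}$, then $J(t)<J(T_r)+2$. The second inequality follows from (1). $\blacksquare$

### D. Deviation from Nominal Consensus

**Theorem 1.** Let Assumptions 1–3 hold, let $J(T_0)\ge1$, and let the agents run (2) with Algorithm 1. Then the legitimate values converge to a common limit almost surely. With probability at least
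$$1-10e^{4B}|\mathcal L|^2N\,\psi(J(T_0)),$$
we have $x_{\mathcal L}(t)=\overline W^{\,t-T_0}x_{\mathcal L}(0)$ for all $t\ge T_0$, and the limit is exactly $z^*$.

*Proof.* From time $T_f$ on, the update is multiplication by the primitive stochastic matrix $\overline W$. On the event $\{T_f=T_0\}$, this is true from the start. Both claims now follow from Proposition 1. $\blacksquare$

### E. Convergence Rate

Restarting removes the effect of early errors. Keep Algorithm 1, and set
$$\tau_0=T_0,\qquad\tau_{n+1}=\tau_n+L_n,\qquad L_n=\Big\lceil J(\tau_n)\ln\frac{e\,\tau_n}{a(\tau_n)}\Big\rceil.$$
At each time $\tau_n$, agent $i$ copies its current value to an output variable $y_i$. It then resets $x_i$ to $x_i(0)$ and continues with (2). The output stays constant between restarts.

**Theorem 2.** Let Assumptions 1–3 hold with $a$ concave and $a(t)=o(t)$. Then $y_i(t)\to z^*$ almost surely for all $i\in\mathcal L$, and
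$$\mathbb E\max_{i\in\mathcal L}|y_i(t)-z^*|\le\eta\,e^{-(1-o(1))J(t)/2}.$$
If $a(t)=O(t^\gamma)$ for some $\gamma<3/4$, the left side is $O(\eta\,\psi(J(t)))$. The $o(1)$ term and the implied constant depend only on $G,\kappa,a,B$, and $T_0$.

*Proof.* Let $\tau_{n+1}\le t<\tau_{n+2}$. If $T_f\le\tau_n$, the output is $\overline W^{L_n}x_{\mathcal L}(0)$. Since $L_n\to\infty$, almost sure convergence follows.

By (3) and Proposition 1, the expected error is at most
$$C_G\eta\rho^{L_n}+20\eta e^{4B+2}|\mathcal L|^2N\psi(J(\tau_n)).$$
This is $O(\eta\,\psi(J(\tau_n)))$, because $L_n/J(\tau_n)\to\infty$.

It remains to compare $J(\tau_n)$ with $J(t)$. Put $b_n=a(\tau_n)/\tau_n$, which tends to zero. Lemma 3(b) gives
$$J(\tau_{n+1})-J(\tau_n)\le J(\tau_n)\,b_n^2\ln(e/b_n)+b_n^2.\tag{6}$$
The right side is $o(J(\tau_n))$. Hence $J(\tau_n)\sim J(t)$, which proves the first bound.

For the second, we may assume $\gamma>1/2$. Concavity gives $v_k\le a(k+1)/(k+1)$, so $J(T)\le I(T)=O(T^{2\gamma-1})$. The right side of (6) is then $O(\tau_n^{4\gamma-3}\ln\tau_n)=o(1)$. Thus $J(t)-J(\tau_n)=o(1)$, and (1) applies. $\blacksquare$

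### F. Lower Bounds

A *scenario* on $G$ specifies $\mathcal L$, the initial values, the malicious behavior, and the law of the observations, subject to Assumptions 1 and 2.

A *protocol* is any rule by which agents exchange messages and produce outputs. It may be randomized, may send messages of any size, and may depend on $G$ and $a$, but not on the scenario. Outputs at time $t$ use only observations made before $t$. A protocol *fails at time $t$* if some legitimate output differs from $z^*$ by at least $\eta/N^2$.

**Theorem 3.** Let $G$ be connected with $N\ge3$, and let $a$ be a profile with increments at most $1/4$. Fix $t\ge1$, and let $J$ and $s$ be given by (4) and (5) for horizon $t$. Every protocol fails at time $t$ with probability at least
$$\frac{1}{C\sqrt{1+J}}\exp\Big(-\frac J2-C\sum_{k<t}s_k^4\Big)$$
in some scenario with $Q_{im}\ge a$ on all malicious links. Here $C$ is an absolute constant. The scenario has at most one malicious agent, and its observations are independent over time.

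*Proof.* **Step 1: two scenarios.** Choose a vertex $m$ whose removal leaves $G$ connected. Give it the initial value $\eta$, and give all other agents $-\eta$.

In scenario 0, everyone is legitimate. Since $\nu_m\ge1/N^2$, the nominal value is at least $-\eta+2\eta/N^2$. In scenario 1, agent $m$ is malicious but sends the messages that the protocol prescribes. The nominal value is then $-\eta$. Any output of an agent $i\ne m$ is therefore a failure in at least one scenario.

By Lemma 2(a), $c\le1/4$ and $s_k\le1/4$. For $k<t$, draw independent signs $\sigma_k$, with mean $0$ in scenario 0 and mean $2s_k$ in scenario 1. Given the signs, draw independent bits $X_k,Y_k$ by the same rule in both scenarios:
$$\mathbb P(X_k=1\mid\sigma)=\frac12+\frac{(c-v_k)\sigma_k}{2s_k},\qquad\mathbb P(Y_k=1\mid\sigma)=\frac12+\frac{c\,\sigma_k}{2s_k},$$
with $0/0=0$. These are probabilities because $c\le s_k$ and $|c-v_k|\le s_k$.

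At time $k$, every observation of $m$ equals $X_k$, and every observation between two other agents equals $Y_k$. Agent $m$ uses independent fair bits as its own observations.

In scenario 0, all means equal $1/2$. In scenario 1, the legitimate mean is $E_{\mathcal L}=1/2+c$, and $q_{im}(k)=v_k$. From time $t$ on, use independent bits with the same legitimate means, and give $m$ the deficit $1/4$ in scenario 1. Then $Q_{im}\ge a$ at all times.

Let $P_0,P_1$ be the two laws of $\sigma$. Given $\sigma$, the outputs at time $t$ have the same law in both scenarios. Hence the two failure probabilities sum to at least $\sum_\sigma\min\{P_0(\sigma),P_1(\sigma)\}$.

**Step 2: the overlap of the two laws.** Define $\theta_k$ by $\tanh\theta_k=2s_k$, so that $\theta_k\le2.2s_k\le0.55$. The log-likelihood ratio is
$$\Gamma=\ln\frac{P_1}{P_0}=\sum_k(\theta_k\sigma_k-\ln\cosh\theta_k).$$
Let $A=\sum_\sigma\sqrt{P_0P_1}$ and $\tilde P=\sqrt{P_0P_1}/A$. Then
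$$\sum_\sigma\min\{P_0,P_1\}=A\,\tilde{\mathbb E}\,e^{-|\Gamma|/2}.\tag{7}$$
By Taylor expansion,
$$\ln A=\sum_k\Big(\ln\cosh\frac{\theta_k}2-\frac12\ln\cosh\theta_k\Big)=-\frac J2+O\Big(\sum_ks_k^4\Big).$$
Under $\tilde P$, the signs are independent with means $\tanh(\theta_k/2)$. Thus
$$\tilde{\mathbb E}\,\Gamma=\sum_k\Big(\theta_k\tanh\frac{\theta_k}2-\ln\cosh\theta_k\Big)=O\Big(\sum_ks_k^4\Big),$$
and the variance $V$ of $\Gamma$ is at most $5J$.

The Berry–Esseen theorem for independent summands bounds the Kolmogorov distance to the normal law by $V^{-3/2}$ times the sum of the centered third absolute moments [14]. The centered summands are at most $1.1$ in absolute value, so this distance is at most $1.1/\sqrt V$. If $V\ge49$, it follows that
$$\tilde P\big(|\Gamma-\tilde{\mathbb E}\Gamma|\le7\big)\ge\frac{14\varphi(1)-2.2}{\sqrt V}\ge\frac1{\sqrt V}.$$
If $V<49$, Chebyshev's inequality gives $\tilde P(|\Gamma-\tilde{\mathbb E}\Gamma|\le14)\ge3/4$. Substituting either estimate into (7) proves the theorem. $\blacksquare$

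**Remark 2.** Scenario 1 lies within the attack model of [1]. The law of $X_k$ is a mixture of Bernoulli laws with means $E_{\mathcal L}$ and $E_{\mathcal L}-1/4$. The mixture label is an attack decision with $p_m(k)=4v_k$.

The proof also works with $c=0$ and $s=v$, which replaces $J$ by $I(t)$. In that version $E_{\mathcal L}=1/2$ may be revealed to the agents, and all observations except those of $m$ may be independent fair bits.

**Corollary 1.** Let $G$ be connected with $N\ge3$. Let $a$ be a concave profile with increments at most $1/4$, $a(t)=o(t)$, and $J(t)\to\infty$, and fix $B\ge0$. Let $\mathcal R(t)$ be the infimum over protocols of the worst value of $\mathbb E\max_{i\in\mathcal L}|y_i(t)-z^*|$ over scenarios satisfying Assumption 3, where $y_i(t)$ denotes the output. Then
$$\mathcal R(t)=\eta\,e^{-(1+o(1))J(t)/2}.$$
If $a(t)=O(t^\gamma)$ with $\gamma<3/4$, then
$$\mathcal R(t)\asymp\eta\,\frac{e^{-J(t)/2}}{\sqrt{J(t)}}.$$
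The minimax failure probability satisfies the same estimates without the factor $\eta$.

*Proof.* The upper bounds follow from Theorem 2 and Markov's inequality. For the lower bounds, concavity and Lemma 2(a) give $s_k\le a(k+1)/(k+1)$, uniformly in the horizon. This bound tends to zero, so $\sum_ks_k^4=o(J(t))$. When $\gamma<3/4$, the sum is $O(1)$. Now apply Theorem 3, and note that a failure contributes at least $\eta/N^2$ to the error. $\blacksquare$

Under the same hypotheses, Theorem 1 is optimal in the same two senses. Choose a constant $k_0$ with $C_G\rho^{k_0}<1/N^2$. A trajectory that is nominal from $T_0$ does not fail at $T_0+k_0$, and $J(T_0+k_0)\le J(T_0)+k_0$.

### G. Unknown Attack Profiles

We now suppose that the agents know only a lower bound on the information $J_{Q_{im}}(T)$. The attacker may distribute its attacks over time in any way that meets this bound.

Fix a horizon $T\ge2$, a level $\Lambda>0$, and $\epsilon\in(0,1)$. Divide $\{0,\dots,T-1\}$ into blocks $S_b=[t_b,t_{b+1})$, where
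$$t_0=0,\qquad t_{b+1}=\min\{T,\lfloor(1+\epsilon)(t_b+1)\rfloor\}.$$
Before the last step, $t_b+1$ grows by a factor of at least $1+\epsilon$. So there are $d\le1+2\epsilon^{-1}\ln T$ blocks. A bar with superscript $b$ denotes an average over $S_b$.

**Algorithm 2** (for every $i\in\mathcal L$).

1. For $j,n\in\mathcal N_i$, compute
$$Z_{jn}=\min_{\mu\in\mathbb R}\Big(\sum_b|S_b|\max\{\bar\alpha^b_{in}-\mu,\ \mu-\bar\alpha^b_{ij},\ 0\}^2\Big)^{1/2}.$$
2. Trust $j$ if $\max_nZ_{jn}\le\xi$, where $\xi=\sqrt\Lambda/(2+4\sqrt\epsilon)$.

**Lemma 5.** Let Assumptions 1 and 2 hold, and suppose $J_{Q_{im}}(T)\ge\Lambda$ almost surely on every malicious link. Then Algorithm 2 misclassifies some neighbor with probability at most
$$|\mathcal L|^2N\,(4/\epsilon)^d\,e^{-(1-5\sqrt\epsilon)\Lambda/2}.$$

*Proof.* Write $\alpha_{ij}=E_{\mathcal L}-q_{ij}+\zeta_{ij}$, where $\zeta_{ij}$ is a martingale difference sequence. For fixed $i,j,n$, put
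$$V_b=2|S_b|\max\{|\bar\zeta^b_{ij}|,|\bar\zeta^b_{in}|\}^2,\qquad R=\Big(\frac12\sum_bV_b\Big)^{1/2}.$$
Given the past of block $b$, the Azuma–Hoeffding inequality bounds the probability of $\{V_b\ge y\}$ by $4e^{-y}$. The conditional mean of $e^{(1-\epsilon)V_b}$ is therefore at most $4/\epsilon$. Conditioning block by block gives
$$\mathbb P(R\ge\xi)\le(4/\epsilon)^de^{-2(1-\epsilon)\xi^2}\le(4/\epsilon)^de^{-(1-5\sqrt\epsilon)\Lambda/2}.\tag{8}$$
We show that each kind of error forces $R\ge\xi$.

*Legitimate $j$.* Taking $\mu=E_{\mathcal L}$ gives $Z_{jn}\le R$. So $Z_{jn}>\xi$ forces $R>\xi$.

*Malicious $j$ and legitimate $n$.* Fix a sample path. Let $J\ge\Lambda$ and $h,u,s$ be associated with the realized profile $Q_{ij}$. Define $h'$ by replacing $h$ on each block with its maximum there.

A superlevel set $[0,k)$ of $h$ becomes $[0,k')$, where $k'$ is the first block boundary at or after $k$. By construction $k'\le(1+\epsilon)k$. Integrating over the levels of $h$ and of $h^2$ gives
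$$\sum_kh'_k\le(1+\epsilon)\sum_kh_k,\qquad\|h'-h\|^2\le\|h'\|^2-\|h\|^2\le\epsilon J.$$

Let $\Pi$ denote block averaging, which is an orthogonal projection. Put $\beta=\sum h'_k/\sum h_k\in[1,1+\epsilon]$ and $u'=\beta\,\Pi u$. Then $\sum u'_k=\sum h'_k$, and
$$\|h'+u'\|=\big\|\Pi\big(s+(h'-h)+(\beta-1)u\big)\big\|\le(1+2\sqrt\epsilon)\sqrt J.$$

Consider $D=\langle u',\alpha_{in}\rangle-\langle h',\alpha_{ij}\rangle$. It is unchanged if any $\mu$ is subtracted from all observations. Since $h'$ and $u'$ are nonnegative and constant on blocks, Cauchy–Schwarz gives $D\le\|h'+u'\|Z_{jn}$.

On the other hand, $\langle h',q_{ij}\rangle\ge\langle h,q_{ij}\rangle\ge J$ by Lemma 2(b), so $D\ge J-\|h'+u'\|R$. Together these yield
$$Z_{jn}+R\ge\frac{\sqrt J}{1+2\sqrt\epsilon}\ge2\xi.$$
So trusting $j$ forces $R\ge\xi$.

As in Proposition 1, at most $|\mathcal L|^2N$ triples $(i,j,n)$ are needed. The lemma follows from (8). $\blacksquare$

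From now on, take $\epsilon=\min\{1/2,\sqrt{\ln T/\Lambda}\}$. If $\Lambda/\ln T\to\infty$, then $\epsilon\to0$ and $d\ln(4/\epsilon)=o(\Lambda)$. The bound of Lemma 5 becomes
$$|\mathcal L|^2N\,e^{-(1-o(1))\Lambda/2}.\tag{9}$$

**Theorem 4.** Let Assumptions 1 and 2 hold. Let $\Lambda(t)$ be nondecreasing with $\Lambda(t)/\ln t\to\infty$. Suppose that almost surely $J_{Q_{im}}(t)\ge\Lambda(t)$ for all $t\ge T_0$ on every malicious link. Let the agents run (2), applying Algorithm 2 with level $\Lambda(t)$ at each time $t\ge T_0\ge2$.

Then they reach consensus almost surely, and the limit equals $z^*$ with probability at least
$$1-|\mathcal L|^2N\,e^{-(1-o(1))\Lambda(T_0)/2}\qquad(T_0\to\infty).$$

*Proof.* Since $\ln t=o(\Lambda(t))$, the bound (9) at time $t$ can be written as $|\mathcal L|^2N\,t^{-2}e^{-(1-o(1))\Lambda(t)/2}$. Summing over $t\ge T_0$ bounds $\mathbb P(T_f>T_0)$ as required. The Borel–Cantelli lemma gives $T_f<\infty$ almost surely. Conclude as in Theorem 1. $\blacksquare$

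The growth condition on $\Lambda$ cannot be relaxed in the corresponding fixed-time problem.

**Theorem 5.** Let $G$ be connected with $N\ge3$. Let $\Lambda(t)\to\infty$ with $\Lambda(t)=o(t)$. Let $P^*(t)$ be the minimax probability of failure at time $t$, over scenarios in which $J_{Q_{im}}(t)\ge\Lambda(t)$ almost surely on every malicious link. Then
$$\frac{-\ln P^*(t)}{\Lambda(t)}\to\frac12\qquad\text{if and only if}\qquad\frac{\Lambda(t)}{\ln t}\to\infty.$$

*Proof.* **Sufficiency.** Run Algorithm 2 once at time $t-k_0$ with level $\Lambda(t)-k_0$, which Lemma 3(a) permits. Then take $k_0$ steps of (2). By (9), $P^*(t)\le e^{-(1-o(1))\Lambda/2}$.

For the reverse inequality, apply Theorem 3 to the profile $a(k)=2k\sqrt{\Lambda/t}$. It has $J_a(t)=\Lambda$ and $\sum_ks_k^4=\Lambda^2/t=o(\Lambda)$.

**Necessity.** Suppose $\Lambda=O(\ln t)$ along a subsequence. All limits below are taken along it.

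*Step 1: many attacks with the same information.* Put $n=\lfloor\log_{16}\sqrt t\rfloor$ and $I=\Lambda/(1-1/n)$. Starting at time zero, take $2n$ consecutive blocks of lengths $\lfloor\sqrt t\rfloor4^l$, $0\le l<2n$. They fit in $[0,t)$, and the square roots of their lengths sum to at most $\sqrt t$.

Group the blocks into $n$ consecutive pairs, and label each pair either $(1,2)$ or $(2,1)$. On a block $S$ with label $\chi$, set
$$v_k=\chi\sqrt{\frac{I}{5n|S|}},$$
and set $v_k=0$ after the last block. Each labeling gives a nonincreasing sequence with
$$\|v\|^2=I,\qquad\frac1t\Big(\sum_kv_k\Big)^2\le\frac In,\qquad\max_kv_k\to0.$$
By Lemma 3(c), the profile with increments $v$ has information at least $\Lambda$.

By the Varshamov–Gilbert bound, there are at least $e^{n/8}$ labelings, any two of which differ in at least $n/4$ pairs. The corresponding sequences satisfy $\|v-v'\|^2\ge I/10$. Since $I=O(n)$, we can keep a family $\mathcal V$ of $\lceil e^{4\omega I}\rceil$ of them, for some constant $0<\omega\le1/400$.

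*Step 2: reduction to testing.* Use the scenarios of Remark 2 with $c=0$. Let $P_w$ be the law of independent bits $X_k$ with means $1/2-w_k$, and let $\mathbb E_w$ be its expectation.

Consider a protocol whose failure probability is at most $p$ in every scenario. Fix an agent $i\ne m$. Let $g(X)$ be the conditional probability that its output is at distance less than $\eta/N^2$ from $-\eta$. Then
$$\mathbb E_0\,g\le p,\qquad\mathbb E_v(1-g)\le p\quad(v\in\mathcal V).$$

Put $y=1/2+\omega$, and let $y'\in\{0,1\}$. Since $\max_kv_k\to0$, the log-likelihood ratio $\ln(P_{yv}/P_{y'v})$ has mean $(2(y-y')^2+o(1))I$ and variance $O(I)$ under $P_{yv}$, uniformly over $\mathcal V$. By Chebyshev's inequality, it exceeds its mean by $I^{3/4}$ with probability $o(1)$. Hence every $[0,1]$-valued function $F$ satisfies
$$\mathbb E_{yv}F\ge\tfrac14\quad\Longrightarrow\quad\mathbb E_{y'v}F\ge e^{-(2(y-y')^2+o(1))I}.\tag{10}$$

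*Step 3: the loss in the exponent.* Suppose first that $\mathbb E_{yv}(1-g)\ge1/2$ for some $v\in\mathcal V$. Then (10) with $y'=1$ gives
$$p\ge e^{-(2(1/2-\omega)^2+o(1))I}\ge e^{-(1/2-\omega+o(1))I}.$$

Otherwise $\mathbb E_{yv}\,g\ge1/2$ for every $v\in\mathcal V$. The events
$$\mathcal D_v=\big\{\langle v-v',\tfrac12\mathbf 1-X\rangle>0\ \text{ for all }v'\in\mathcal V\setminus\{v\}\big\}$$
are disjoint. Under $P_{yv}$, each inner product has mean $y\|v-v'\|^2/2$, because $\|v\|=\|v'\|$. By Hoeffding's inequality, it is nonpositive with probability at most $e^{-\|v-v'\|^2/8}\le e^{-I/80}$.

Since $4\omega<1/80$, a union bound gives $P_{yv}(\mathcal D_v)\to1$ uniformly in $v$. Apply (10) with $y'=0$ and $F=g\mathbf 1_{\mathcal D_v}$, and sum over $v$:
$$p\ge\sum_{v\in\mathcal V}\mathbb E_0[g\mathbf 1_{\mathcal D_v}]\ge e^{(4\omega-2(1/2+\omega)^2-o(1))I}\ge e^{-(1/2-\omega+o(1))I}.$$

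Both estimates are uniform over protocols, and $I\sim\Lambda$. So $-\ln P^*(t)/\Lambda(t)\le1/2-\omega+o(1)$ along the subsequence. $\blacksquare$

## IV. Examples

For each formula below, let $a$ agree with it beyond a large fixed time and follow the chord from the origin before that time. This gives a concave profile of slope at most $1/4$. Summing the squared increments and applying Lemma 3(c) gives the second column. Corollary 1 gives the third.

| $a(t)$ for large $t$ | $J(t)$ | Minimax failure probability |
|---|---|---|
| $K\sqrt{t\ln t}$ | $\frac{K^2}8\ln^2t+O(\ln t)$ | $\exp\big(-\frac{K^2}{16}\ln^2t+O(\ln t)\big)$ |
| $K\sqrt t$ | $\frac{K^2}4\ln t+O(1)$ | $\Theta\big(t^{-K^2/8}/\sqrt{\ln t}\big)$ |
| $K\sqrt{t/\ln t}$ | $\frac{K^2}4\ln\ln t+O(1)$ | $\Theta\big((\ln t)^{-K^2/8}/\sqrt{\ln\ln t}\big)$ |

The last two rows fall outside the assumptions of [1]. In all three rows $I(t)\sim J(t)$, so by Remark 2 revealing $E_{\mathcal L}$ would not improve the worst-case exponent.

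The first row allows a direct comparison. Assumption 4 of [1], even if imposed only for large $t$, gives our Assumption 3 with $K=2\sqrt{1+\epsilon_1}$ and a finite $B$. For large $t$ this profile is twice the threshold used in [1], so it requires no further knowledge.

The deviation bound in [1, Theorem 1] is at least $4\eta|\mathcal L|^2N\,T_0^{-\epsilon_1}/(\epsilon_1\delta)$. It improves on the trivial bound $2\eta$ only if
$$\delta>2|\mathcal L|^2N\,T_0^{-\epsilon_1}/\epsilon_1.$$
Our Theorem 1 gives deviation zero with probability at least $1-\delta$ as soon as
$$\delta\ge|\mathcal L|^2N\exp\Big(-\frac{1+\epsilon_1}4\ln^2T_0+O(\ln T_0)\Big).$$

## V. Conclusion

For concave sublinear attack profiles with slope at most $1/4$ and divergent information, the quantity (4) determines the minimax error exponent of trustworthy consensus. When $a(t)=O(t^\gamma)$ with $\gamma<3/4$, it determines the error up to a constant factor. If only a divergent sublinear information level is known, the exponent is preserved exactly when that level outgrows $\ln t$.

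We have not optimized the dependence of the constants on the network or identified the exact exponent for linear profiles. The lower bounds also leave open what can be gained when several agents observe the same attacker independently.

## References

[1] O. E. Akgün, S. Aydın, S. Gil, and A. Nedić, "Multi-agent trustworthy consensus under random dynamic attacks," arXiv:2504.07189, 2025.

[2] S. Aydın, O. E. Akgün, S. Gil, and A. Nedić, "Multi-agent resilient consensus under intermittent faulty and malicious transmissions," *IEEE CDC*, 2024, pp. 6057–6062.

[3] M. Yemini, A. Nedić, A. Goldsmith, and S. Gil, "Characterizing trust and resilience in distributed consensus for cyberphysical systems," *IEEE Trans. Robotics*, vol. 38, pp. 71–91, 2022.

[4] S. Gil, S. Kumar, M. Mazumder, D. Katabi, and D. Rus, "Guaranteeing spoof-resilient multi-robot networks," *Autonomous Robots*, vol. 41, 2017.

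[5] S. Aydın, O. E. Akgün, S. Gil, and A. Nedić, "Resilient consensus without finite time detection guarantees," *IEEE CDC*, 2025, pp. 2466–2472.

[6] L. Ballotta and M. Yemini, "The role of confidence for trust-based resilient consensus," arXiv:2404.07838, 2024.

[7] C. N. Hadjicostis and A. D. Domínguez-García, "Trustworthy distributed average consensus based on locally assessed trust evaluations," arXiv:2309.00920, 2023.

[8] A. K. Dayı, O. E. Akgün, S. Gil, M. Yemini, and A. Nedić, "Fast distributed optimization over directed graphs under malicious attacks using trust," arXiv:2407.06541, 2024.

[9] A. Goldenshluger, A. Juditsky, and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Statist.*, vol. 9, 2015.

[10] L. Birgé, "On the risk of histograms for estimating decreasing densities," *Ann. Statist.*, vol. 15, 1987.

[11] Y. Wei, M. J. Wainwright, and A. Guntuboyina, "The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii," *Ann. Statist.*, vol. 47, 2019.

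[12] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, 1948.

[13] I. Pinelis, "On normal domination of (super)martingales," *Electron. J. Probab.*, vol. 11, pp. 1049–1070, 2006.

[14] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Mathematics*, vol. 82, 2010.
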